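# A Square-Root Approximation Threshold for Distributionally Robust System Level Synthesis With Norm-Bounded Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon affine output-feedback control with convex Lipschitz cost and constraint functions. The model mismatch is bounded in the induced 1-norm, the disturbance law is within Wasserstein distance $\kappa$ of an empirical distribution, and all radii are positive. Li et al. gave a safe convex approximation of this distributionally robust system level synthesis (DR-SLS) problem, with no bound on its conservatism. We construct a two-parameter family of safe convex programs that is never worse than theirs. Let $s$ be the mean distance of the samples from their median. A small parameter grid performs at least as well as the best affine policy for radii enlarged by the factor $5+\sqrt{5s/\kappa}$, among policies whose input response obeys a prescribed bound. The method takes polynomial time for piecewise affine functions. Conversely, for large $s/\kappa$ the factor $10^{-4}\sqrt{s/\kappa}$ is NP-hard to achieve, already for horizon three. For causal, possibly time-varying mismatch, time-dependent weights remove the small-gain condition. They give the same guarantee up to a logarithmic factor, using polynomially many programs when the horizon is fixed.

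## I. Introduction

A predictive controller designed from data inherits two errors: the identified model differs from the plant, and the recorded disturbances only approximate their law. Distributionally robust optimization addresses the second error by optimizing against a Wasserstein ball around the samples [2]. System level synthesis (SLS) [3] makes the closed-loop response the decision variable, so that feedback can be optimized by convex programming. The two combine well when the ambiguity concerns the noise alone [4]–[6].

Model mismatch is harder to handle, because its effect depends on the controller. Decision-dependent Wasserstein radii were derived for open-loop inputs in [7], [8] and for state feedback in [9]. The closest work is that of Li, Shi, Jones, Yorke-Smith and Keviczky [1], who treat affine output feedback. Their main result, [1, Theorem 3], encloses the true closed-loop law in a ball around the predicted one. Under a small-gain condition, this gives a convex program with two scalar parameters. The program is safe, but its distance from the best robust design is not quantified.

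Conservatism has been bounded in neighboring settings. Furieri et al. [10] obtain a suboptimality gap linear in the mismatch, for quadratic costs and sufficiently small errors. Matni and Sarma [11], building on $\ell_1$ robust control [12], obtain exact conditions for induced-norm performance. We know of no multiplicative guarantee for the problem of [1].

Following Ben-Tal and Nemirovski [13], we measure conservatism by the factor by which the uncertainty must be enlarged before the exact problem becomes as costly as its approximation. The relevant parameter is the ratio $\theta=s/\kappa$ of the sample spread to the Wasserstein radius. For convex Lipschitz functions and positive radii, the contributions are the following.

- We give safe convex programs that accept every policy accepted by [1, Theorem 3], at no greater cost (Theorem 1).
- For norm-bounded mismatch, a search over two scalars achieves the factor $5+\sqrt{5\theta}$ in every dimension and for every horizon (Theorem 2). The comparison is with affine policies whose input response is bounded by a given $R$, and the grid size is polylogarithmic in $R$. The program of [1] has no finite factor (Example 1).
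- For causal time-varying mismatch, no small-gain condition is needed. The factor is $4H+1+2\sqrt{H\theta}$, where $H$ is logarithmic in $R$ and the radius ratios, and is at most the number of time steps (Theorem 3).
- Any factor $1\le\alpha\le10^{-4}\sqrt\theta$ is NP-hard to achieve for either class (Theorem 4). Thus, unless P = NP, the order $\sqrt\theta$ in Theorem 2 is optimal.

Several ingredients are borrowed. These are the Wasserstein formula of [2], the lumping of model errors into one additive signal [14], diagonal scalings [12], and the dual Youla parameter [15]. The new steps are the splitting of the mismatch into a shift common to all samples and a residual, the lower bounds on the exact worst case, and the hardness reduction.

Section II states the problem, and Section III describes the closed loop. Section IV presents the programs and their guarantees, and Section V proves hardness. Section VI gives examples, and Section VII concludes.

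**Notation**: $\|\cdot\|$ is the 1-norm or the matrix norm it induces, and $\operatorname{col}(\cdot)$ stacks its arguments. The $k$th unit vector is $\mathbf 1_k$. In a stacked signal $x$, coordinate $k$ belongs to time $t(k)$, and $x_{[t]}$ is $x$ with all entries after time $t$ set to zero. The 1-Wasserstein distance induced by $\|\cdot\|$ is $d_W$.

## II. Problem Formulation

As in [1], the plant has the innovation form
$$x_{t+1}=Ax_t+Bu_t+Le_t,\qquad y_t=Cx_t+Du_t+e_t,$$
with $u_t\in\mathbb R^m$ and $y_t,e_t\in\mathbb R^q$. Stacking over $t=0,\dots,T$, the plant and the policy are
$$\mathbf y=\mathbf G\mathbf u+\mathbf y_0+\Theta\mathbf e,\qquad \mathbf u=\mathbf K\mathbf y+\mathbf p. \tag{1}$$
Here $\mathbf y_0$ is the free response and $\mathbf e\in\mathbb R^n$, where $n=q(T+1)$. The matrices $\mathbf G$ and $\Theta$ are block lower triangular, $\Theta$ has identity diagonal blocks, and $\mathbf K$ is strictly block lower triangular. A nominal model $(\hat{\mathbf G},\hat\Theta,\hat{\mathbf y}_0)$ with the same structure is given. The mismatch is the matrix
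$$M=[\,\Delta\ \ \tilde\Theta\ \ \tilde{\mathbf y}_0\,]:=[\,\mathbf G-\hat{\mathbf G}\ \ \ \Theta-\hat\Theta\ \ \ \mathbf y_0-\hat{\mathbf y}_0\,].$$

**Assumption 1:** The law $\mathbb P$ of $\mathbf e$ satisfies $d_W(\mathbb P,\overline{\mathbb P})\le\kappa$, where $\kappa>0$ and $\overline{\mathbb P}$ is the empirical law of given samples $\mathbf e_1,\dots,\mathbf e_N$.

**Assumption 2:** $\|\Delta\|\le\gamma_1$, $\|\tilde\Theta\|\le\gamma_2$ and $\|\tilde{\mathbf y}_0\|\le\gamma_3$, where $\gamma=(\gamma_1,\gamma_2,\gamma_3)$ has positive entries.

**Assumption 3:** The cost $h$ and the constraint $g$ are convex functions of $\boldsymbol\eta=\operatorname{col}(\mathbf y,\mathbf u)$, with Lipschitz constants $l_h$ and $l_g$.

The light-tail assumption of [1] is not needed. We consider two classes of mismatch.

- The *norm-bounded class* $\mathcal M^{\rm n}(\gamma)$ contains every $M$ satisfying Assumption 2. These bounds are all that the estimates in [1, Theorem 3] use.
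- The *causal class* $\mathcal M^{\rm c}(\gamma)$ is the subset in which $\Delta$ and $\tilde\Theta$ are block lower triangular.

A statement without a superscript applies to both classes.

Let $\boldsymbol\eta_M(\mathbf e)$ be the solution of (1), with input part $\mathbf u_M(\mathbf e)$. For $f\in\{h,g\}$ and a policy $\pi$, put
$$V_f(\pi;\gamma,\kappa)=\sup_{M\in\mathcal M(\gamma)}\ \sup_{d_W(\mathbb P,\overline{\mathbb P})\le\kappa}\mathbb E^{\mathbb P}\big[f(\boldsymbol\eta_M(\mathbf e))\big].$$
We set $V_f=+\infty$ if (1) is not uniquely solvable for some $M$ in the class. The exact design problem is
$$J(\gamma,\kappa)=\inf_\pi\{V_h(\pi;\gamma,\kappa):V_g(\pi;\gamma,\kappa)\le0\}. \tag{2}$$

Fix a coordinatewise median $\mathbf e^\circ$ of the samples, and define
$$s=\frac1N\sum_i\|\mathbf e_i-\mathbf e^\circ\|,\qquad\theta=s/\kappa.$$
A policy is *$R$-bounded* if, for every $M$ in the class, $\|\mathbf u_M(\mathbf e^\circ)\|\le R$ and $\mathbf u_M$ is $R$-Lipschitz. By compactness, every feasible policy is $R$-bounded for some $R$. Let $J_R$ be the value of (2) over $R$-bounded policies. The bound $R$ will enter only through the logarithm of
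$$\Gamma=1+\max\Big\{\frac{\gamma_1R+\gamma_2\|\mathbf e^\circ\|}{\gamma_3},\ \frac{\gamma_1R}{\gamma_2}\Big\}.$$

We seek a safe design whose certified cost $\hat J$ satisfies
$$J(\gamma,\kappa)\le\hat J\le J_R(\alpha\gamma,\kappa'). \tag{3}$$
If (3) holds with $\kappa'=\alpha\kappa$, the design *achieves the factor* $\alpha$.

## III. System Level Responses With Model Mismatch

### A. Nominal Parameterization

By [1, Theorem 1], affine policies correspond to pairs $\pi=(\hat\Phi,\hat\phi)$ of the form
$$\hat\Phi=\begin{bmatrix}\hat\Phi_y\\Q\end{bmatrix}=\begin{bmatrix}I+\hat{\mathbf G}Q\\Q\end{bmatrix},\qquad\hat\phi=\begin{bmatrix}\hat{\mathbf G}\hat\phi_u\\\hat\phi_u\end{bmatrix}, \tag{4}$$
with $Q$ strictly block lower triangular. The controller is recovered as $\mathbf K=Q\hat\Phi_y^{-1}$ and $\mathbf p=(I-\mathbf K\hat{\mathbf G})\hat\phi_u$. The nominal response is $\hat{\boldsymbol\eta}(\mathbf e)=\hat\Phi(\hat{\mathbf y}_0+\hat\Theta\mathbf e)+\hat\phi$, with input part $\hat{\mathbf u}(\mathbf e)$. Write $\hat{\boldsymbol\eta}_i=\hat{\boldsymbol\eta}(\mathbf e_i)$.

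For parameters $\bar\rho\in[0,1)$ and $\bar\sigma>0$, the program of [1, Theorem 3] is
$$\begin{aligned}\min_{\pi,\bar\varepsilon}\ \ &l_h\bar\varepsilon+\tfrac1N\textstyle\sum_ih(\hat{\boldsymbol\eta}_i)\\\text{s.t. }\ &l_g\bar\varepsilon+\tfrac1N\textstyle\sum_ig(\hat{\boldsymbol\eta}_i)\le0,\qquad\gamma_1\|Q\|\le\bar\rho,\qquad\|\hat\Phi_y\|\le\bar\sigma,\\&(1-\bar\rho)\bar\varepsilon\ge\|\hat\Phi\|\Big[\tfrac1N\textstyle\sum_i\big(\bar\rho\|\hat{\mathbf y}_0+\hat\Theta\mathbf e_i\|+\gamma_2\|\mathbf e_i\|\big)+\gamma_3+\kappa(\|\hat\Theta\|+\gamma_2)\Big]\\&\qquad\qquad\quad+(\bar\rho+\gamma_1\bar\sigma)\|\hat\phi_u\|.\end{aligned} \tag{5}$$

### B. Worst-Case Expectation for a Fixed Mismatch

Define
$$z(\mathbf e)=\operatorname{col}(\hat{\mathbf u}(\mathbf e),\mathbf e,1),\qquad Z=\operatorname{col}(Q\hat\Theta,I,0),\qquad\Lambda_M=(I-\Delta Q)^{-1}M.$$
The last entry of $z$ is assigned to time $0$. Put $z_i=z(\mathbf e_i)$ and $z^\circ=z(\mathbf e^\circ)$, so that $z_i-z^\circ=Z(\mathbf e_i-\mathbf e^\circ)$.

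Let $f^\infty(x)=\lim_{a\to\infty}f(ax)/a$ be the recession function of $f$. It is sublinear, and $f(\boldsymbol\eta+x)-f(\boldsymbol\eta)\le f^\infty(x)\le l_f\|x\|$. Hence
$$\operatorname{Lip}_f(X):=\max_{\|x\|\le1}f^\infty(Xx)=\max_{k,\pm}f^\infty(\pm X\mathbf 1_k)$$
is a seminorm on matrices, and
$$|f(\boldsymbol\eta+Xx)-f(\boldsymbol\eta)|\le\operatorname{Lip}_f(X)\|x\|,\qquad\operatorname{Lip}_f(XY)\le\operatorname{Lip}_f(X)\|Y\|. \tag{6}$$

**Lemma 1:** The loop (1) is uniquely solvable if and only if $I-\Delta Q$ is invertible. In that case the worst-case expectation of $f$ over the ball of radius $\kappa$ is $\mathcal V_f(\Lambda_M,\kappa)$, where
$$\mathcal V_f(\Lambda,\kappa)=\frac1N\sum_if(\hat{\boldsymbol\eta}_i+\hat\Phi\Lambda z_i)+\kappa\operatorname{Lip}_f(\hat\Phi\hat\Theta+\hat\Phi\Lambda Z). \tag{7}$$
Invertibility always holds on $\mathcal M^{\rm c}(\gamma)$. It holds on all of $\mathcal M^{\rm n}(\gamma)$ if and only if $\gamma_1\|Q\|<1$.

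**Proof**: The true plant is the nominal plant with $\delta=M\operatorname{col}(\mathbf u,\mathbf e,1)$ added to its output. Thus $\boldsymbol\eta=\hat{\boldsymbol\eta}(\mathbf e)+\hat\Phi\delta$ and $\mathbf u=\hat{\mathbf u}(\mathbf e)+Q\delta$, and (1) is equivalent to $(I-\Delta Q)\delta=Mz(\mathbf e)$. This proves the first claim and gives
$$\boldsymbol\eta_M(\mathbf e)=\hat{\boldsymbol\eta}(\mathbf e)+\hat\Phi\Lambda_Mz(\mathbf e),\qquad\Lambda_Mz(\mathbf e)=M\operatorname{col}(\mathbf u_M(\mathbf e),\mathbf e,1). \tag{8}$$

Formula (7) is now an instance of [2, Theorem 6.3], whose argument we recall. The upper bound follows by applying (6) under a coupling. For the lower bound, move mass $\epsilon$ from $\mathbf e_1$ to $\mathbf e_1+(\kappa/\epsilon)x$, where $x$ attains the seminorm in (7), and let $\epsilon\to0$.

For causal $M$, the matrix $\Delta Q$ is nilpotent. If $\gamma_1\|Q\|<1$, the Neumann series converges. If instead $\gamma_1\|Q\mathbf 1_k\|\ge1$ for some $k$, then $\Delta=\mathbf 1_k\operatorname{sgn}(Q\mathbf 1_k)^{\rm T}/\|Q\mathbf 1_k\|$ has norm at most $\gamma_1$ and satisfies $\Delta Q\mathbf 1_k=\mathbf 1_k$. $\square$

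## IV. Distributionally Robust SLS Design and Approximation Guarantees

### A. Convex Formulation

A *profile* is a sequence $0<r_0\le\dots\le r_T$. A constant profile is called *flat* and is identified with its value. Let $\Sigma_r$ multiply the time-$t$ block of a signal by $r_t$. For $z=\operatorname{col}(\mathbf u,\mathbf e,\omega)$, set
$$\|x\|_r=\|\Sigma_r^{-1}x\|,\qquad\|Q\|_r=\|\Sigma_r^{-1}Q\Sigma_r\|,$$
$$|z|_r=\gamma_1\|\mathbf u\|_r+\gamma_2\|\mathbf e\|_r+\gamma_3|\omega|/r_0,\qquad|Z|_r=\max_l|Z\mathbf 1_l|_r.$$
The subscript is dropped when $r\equiv1$. For example, $|Z|=\gamma_1\|Q\hat\Theta\|+\gamma_2$. These norms always use the original radii $\gamma$.

For profiles $r$ and $b$, define
$$F_f(r)=\max_{k,\pm}\frac1N\sum_if\big(\hat{\boldsymbol\eta}_i\pm r_{t(k)}\hat\Phi\mathbf 1_k\big),\qquad S_f(b)=\operatorname{Lip}_f(\hat\Phi\Sigma_b),\qquad S_f^0=\operatorname{Lip}_f(\hat\Phi\hat\Theta),$$
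$$U_f(r,b)=F_f(r)+S_f(b)+\kappa S_f^0.$$
By convexity, $F_f(r)$ is the maximum of $\frac1N\sum_if(\hat{\boldsymbol\eta}_i+\hat\Phi x)$ over $\|x\|_r\le1$. In particular, $U_f$ is nondecreasing in both profiles. We write $F_f(0)$ for the nominal sample average.

The proposed program is
$$\min_{\pi,\,z}\ U_h(r,b)\quad\text{s.t.}\quad(4),\quad U_g(r,b)\le0, \tag{9a}$$
$$|z|_r+\gamma_1\|Q\|_r\le1, \tag{9b}$$
$$\frac1N\sum_i|z_i-z|_b+\kappa|Z|_b+\gamma_1\|Q\|_b\le1. \tag{9c}$$
The free vector $z$ is a reference trajectory. The mismatch acting on $z$ shifts all samples by the same vector, which $F_f$ accounts for. Only the residual is charged through a Lipschitz bound.

For fixed profiles, (9) is convex, since $\hat\Phi$, $\hat{\boldsymbol\eta}_i$, $z_i$ and $Z$ are affine in $\pi$. If $h$ and $g$ are maxima of affine functions, or sums of such maxima, it is a linear program of polynomial size. It evaluates each function at $2nN$ points, compared with $N$ in (5).

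**Theorem 1:** Let Assumptions 1–3 hold.

1. If $(\pi,z)$ satisfies (9b) and (9c), then $V_f^{\rm c}(\pi;\gamma,\kappa)\le U_f(r,b)$. If both profiles are flat, then also $V_f^{\rm n}(\pi;\gamma,\kappa)\le U_f(r,b)$.
2. If $(\pi,\bar\varepsilon)$ is feasible for (5), then $\pi$ is feasible for (9) with some flat profiles, and its objective value is no larger.

**Proof**: Proof of 1): For $\beta\in\{r,b\}$ and every $z'$, we have $\|Mz'\|_\beta\le|z'|_\beta$. For flat profiles this is Assumption 2. For causal $M$ it holds because a column of time $t$ is supported on times at least $t$, where the weights are at most $1/\beta_t$.

Since $|Z|_b>0$, (9c) gives $\gamma_1\|Q\|_b<1$. The loop is therefore well posed in both cases. From $\Lambda_M=M+\Delta Q\Lambda_M$ we get
$$(1-\gamma_1\|Q\|_\beta)\,\|\Lambda_Mz'\|_\beta\le|z'|_\beta.$$
Hence (9b) and (9c) imply
$$\|\Lambda_Mz\|_r\le1,\qquad\frac1N\sum_i\|\Lambda_M(z_i-z)\|_b+\kappa\|\Sigma_b^{-1}\Lambda_MZ\|\le1.$$
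(If $\gamma_1\|Q\|_r=1$, then (9b) forces $z=0$, and the first bound is trivial.) Write $z_i=z+(z_i-z)$ in (7) and apply (6) with $X=\hat\Phi\Sigma_b$. This gives $\mathcal V_f(\Lambda_M,\kappa)\le U_f(r,b)$.

Proof of 2): Let $\rho=\gamma_1\|Q\|\le\bar\rho$. Choose $z=\operatorname{col}(0,0,1)$ and
$$r=\frac{\gamma_3}{1-\rho},\qquad b=\frac{\frac1N\sum_i\big(\gamma_1\|\hat{\mathbf u}(\mathbf e_i)\|+\gamma_2\|\mathbf e_i\|\big)+\kappa|Z|}{1-\rho}.$$
Then (9b) and (9c) hold, and $U_f\le F_f(0)+l_f\|\hat\Phi\|(r+b+\kappa\|\hat\Theta\|)$. Moreover,
$$\gamma_1\|\hat{\mathbf u}(\mathbf e_i)\|\le\rho\|\hat{\mathbf y}_0+\hat\Theta\mathbf e_i\|+\gamma_1\|\hat\phi_u\|,\qquad|Z|\le\rho\|\hat\Theta\|+\gamma_2,\qquad\gamma_1\|\hat\Phi\|\le\bar\rho+\gamma_1\bar\sigma.$$
Substituting these bounds gives $\|\hat\Phi\|(r+b+\kappa\|\hat\Theta\|)\le\bar\varepsilon$. Thus $U_f\le F_f(0)+l_f\bar\varepsilon$ for both $f=h$ and $f=g$. $\square$

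### B. Lower Bounds on the Exact Worst Case

Fix $\alpha\ge1$ and a policy that is well posed on $\mathcal M(\alpha\gamma)$. Let $\mathcal L$ be the convex hull of $\{\Lambda_M:M\in\mathcal M(\alpha\gamma)\}$. Since (7) is convex in $\Lambda$,
$$V_f(\pi;\alpha\gamma,\kappa')\ge\mathcal V_f(\Lambda,\kappa')\qquad\text{for all }\Lambda\in\mathcal L. \tag{10}$$

*Definition 1.* A pair of profiles $(\hat r,\hat b)$ is *attainable* if, for each $k\le n$, there are row vectors $\lambda,\lambda'$ such that $\pm\mathbf 1_k\lambda\in\mathcal L$, $\pm\mathbf 1_k\lambda'\in\mathcal L$, and
$$\lambda z^\circ=\hat r_{t(k)},\qquad\|\lambda Z\|\le\hat b_{t(k)}=\|\lambda'Z\|.$$
Here the induced norm of a row vector is its largest absolute entry.

**Lemma 2:** Let $(\hat r,\hat b)$ be attainable, and let $\tau,\kappa'>0$ satisfy
$$\tau(\kappa'+\kappa+2s)+\kappa\le\kappa'. \tag{11}$$
Then $U_f\big(\tau\hat r,\ \tau(s+\kappa)\hat b\big)\le V_f(\pi;\alpha\gamma,\kappa')$.

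**Proof**: Denote the right-hand side by $V$ and drop the subscript $f$. We claim that
$$V\ge F(0)+\kappa'S^0,\qquad V\ge F(\hat r)-sS(\hat b),\qquad V\ge F(0)+\kappa'S(\hat b). \tag{12}$$
The first inequality is (10) with $\Lambda=0$.

For the second, let $k$ and the sign $\sigma$ attain $F(\hat r)$, and take $\Lambda=\sigma\mathbf 1_k\lambda$. Then $\Lambda z_i=\sigma\hat r_{t(k)}\mathbf 1_k+x_i$, where $\|x_i\|_{\hat b}\le\|\mathbf e_i-\mathbf e^\circ\|$. Apply (6) and discard the nonnegative last term of (7).

For the third, choose $k$ and $\sigma$ with $S(\hat b)=f^\infty(\sigma\hat b_{t(k)}\hat\Phi\mathbf 1_k)$. Choose $x$ with $\|x\|=1$ and $\lambda'Zx=\sigma\hat b_{t(k)}$. For $\Lambda=\pm\mathbf 1_k\lambda'$, testing in the direction $\pm x$ shows that the seminorm in (7) is at least
$$f^\infty\big(\pm\hat\Phi\hat\Theta x+\sigma\hat b_{t(k)}\hat\Phi\mathbf 1_k\big).$$
Average (10) over the two signs and use the convexity of $f$ and $f^\infty$. This proves (12).

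Now give the second inequality weight $\tau$ and the third weight $\tau(\kappa+2s)/\kappa'$. By (11), the weight left for the first is at least $\kappa/\kappa'$. Therefore
$$V\ge\tau F(\hat r)+(1-\tau)F(0)+\tau(s+\kappa)S(\hat b)+\kappa S^0.$$
The first two terms sum to at least $F(\tau\hat r)$ by convexity, and $S$ is positively homogeneous. $\square$

We next construct attainable pairs. A row vector $\xi$ is *normalized* if $|\xi z|\le|z|$ for all $z$. Equivalently, its three blocks have entries of magnitude at most $\gamma_1$, $\gamma_2$ and $\gamma_3$. Every $z$ has a *norming row*, that is, a normalized $\xi$ with the same support as $z$ and $\xi z=|z|$.

**Lemma 3** (norm-bounded class): Let $\rho=\gamma_1\|Q\|<1/\alpha$ and $c=\alpha/(1+\alpha\rho)$. Then the flat pair $(c|z^\circ|,c|Z|)$ is attainable.

**Proof**: Let $X\in\mathcal M^{\rm n}(c\gamma)$ have first block $X_u$. Since $c\rho<1$,
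$$\|(I+X_uQ)^{-1}\|\le(1-c\rho)^{-1}=1+\alpha\rho.$$
Thus $M=(I+X_uQ)^{-1}X$ lies in $\mathcal M^{\rm n}(\alpha\gamma)$. It satisfies $I-\Delta Q=(I+X_uQ)^{-1}$, so $\Lambda_M=X$.

In particular, $\pm c\mathbf 1_k\xi\in\mathcal L$ for every normalized $\xi$. Take $\lambda/c$ to be a norming row of $z^\circ$, and $\lambda'/c$ a norming row of a column of $Z$ that attains $|Z|$. $\square$

These rank-one matrices need not be causal. In the causal class, we obtain rank-one elements of $\mathcal L$ by averaging over chains of causal errors.

**Lemma 4** (causal class): Every policy has an attainable pair $(\hat r,\hat b)$ such that, for all $t,k,l$ and $\beta\in\{\hat r,\hat b\}$,
$$\alpha|z^\circ_{[t]}|\le\hat r_t,\qquad\alpha|(Z\mathbf 1_l)_{[t]}|\le\hat b_t,\qquad\alpha\gamma_1\beta_{t(k)}\|(Q\mathbf 1_k)_{[t]}\|\le\beta_t. \tag{13}$$

**Proof**: A *chain* from $t_0$ to $t$ consists of times $t_0<t_1<\dots<t_p\le t$, with $p\ge0$, and coordinates $k_1,\dots,k_p$ with $t(k_j)\ge t_{j-1}$. Put $v_j=(Q\mathbf 1_{k_j})_{[t_j]}$. By strict causality of $Q$, the vector $v_j$ is supported on times in $(t_{j-1},t_j]$.

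The *gain* of the chain is $\alpha\prod_{j=1}^p(\alpha\gamma_1\|v_j\|)$. Let $\mu(t_0,t)$ be the largest gain of a chain from $t_0$ to $t$, and define
$$\hat r_t=\max_{t_0\le t}\mu(t_0,t)\,|z^\circ_{[t_0]}|,\qquad\hat b_t=\max_{t_0\le t,\ l}\mu(t_0,t)\,|(Z\mathbf 1_l)_{[t_0]}|.$$
These sequences are positive and nondecreasing. Chains with $p=0$ give the first two inequalities in (13). The third is trivial for $t\le t(k)$. For $t>t(k)$, it follows by appending the coordinate $k$ and the time $t$ to a chain that attains $\beta_{t(k)}$.

To prove attainability, fix $k$, a chain from $t_0$ to $t(k)$ with gain $\mu$, and a normalized $\xi$ supported on times at most $t_0$. Set $k_{p+1}=k$ and
$$M_0=\alpha\mathbf 1_{k_1}\xi,\qquad M_j=\alpha\gamma_1\mathbf 1_{k_{j+1}}[\,\operatorname{sgn}(v_j)^{\rm T}\ \ 0\ \ 0\,]\quad(1\le j\le p).$$
These matrices are causal and have disjoint sets of nonzero columns. Hence $M(\sigma)=\sum_j\sigma_jM_j$ lies in $\mathcal M^{\rm c}(\alpha\gamma)$ for all signs $\sigma_0,\dots,\sigma_p$.

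Let $\Delta_j$ be the first block of $M_j$. It reads only times at most $t_j$, while the range of $QM_{j'}$ is supported after time $t_{j'}$. So $\Delta_jQM_{j'}=0$ unless $j>j'$. The finite Neumann expansion of $\Lambda_{M(\sigma)}$ is therefore multi-affine in the signs and has no constant term. The coefficient of $\sigma_0\cdots\sigma_p$ is
$$\Delta_pQ\cdots\Delta_1QM_0=\mu\mathbf 1_k\xi.$$
Average over all sign vectors with product $+1$, or over all with product $-1$. Every nonempty proper subproduct has mean zero, so $\pm\mu\mathbf 1_k\xi\in\mathcal L$.

Finally, take $\lambda=\mu\xi$ for a chain attaining $\hat r_{t(k)}$ and a norming row $\xi$ of $z^\circ_{[t_0]}$. Take $\lambda'$ in the same way for a chain and a column attaining $\hat b_{t(k)}$. In both cases
$$|\mu\xi Z\mathbf 1_l|\le\mu|(Z\mathbf 1_l)_{[t_0]}|\le\hat b_{t(k)}\quad\text{for all }l,$$
and for $\lambda'$ equality holds at the chosen column. $\square$

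### C. Approximation Guarantees

**Theorem 2** (norm-bounded class): Let Assumptions 1–3 hold, and fix $R>0$ and $\epsilon\in(0,1]$. Let $\hat J$ be the least value of (9) over the flat profiles
$$r=\gamma_3(1+\epsilon)^i,\qquad b=\gamma_2(s+\kappa)(1+\epsilon)^j,\qquad i,j\in\{0,\dots,\lceil\log_{1+\epsilon}(2\Gamma)\rceil\}.$$
Then
$$J^{\rm n}(\gamma,\kappa)\le\hat J\le J^{\rm n}_R(\alpha\gamma,\kappa')$$
for all $\alpha>1$ and $\kappa'>0$ that satisfy (11) with $\tau=2(1+\epsilon)/(\alpha-1)$. In particular, $\epsilon=1/4$ achieves the factor
$$\alpha=5+\sqrt{5\theta}$$
with $O(\log^2(2\Gamma))$ convex programs.

**Proof**: The first inequality follows from Theorem 1. For the second, let $\pi$ be feasible for $J_R^{\rm n}(\alpha\gamma,\kappa')$. Condition (11) forces $\tau<1$, so $\alpha>3$. Lemma 1 gives $\rho:=\gamma_1\|Q\|<1/\alpha<1/3$.

With $z=z^\circ$, constraints (9b) and (9c) hold for all flat profiles at least as large as
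$$r_\pi=\frac{|z^\circ|}{1-\rho},\qquad b_\pi=\frac{(s+\kappa)|Z|}{1-\rho}.$$
Applying $R$-boundedness at $M=0$ gives $\gamma_3\le|z^\circ|\le\gamma_3\Gamma$ and $\gamma_2\le|Z|\le\gamma_2\Gamma$. Hence $(r_\pi,b_\pi)$ can be rounded up to a grid point $(r,b)$, losing at most a factor $1+\epsilon$ in each entry. With $c$ as in Lemma 3,
$$\frac{1+\epsilon}{c(1-\rho)}=\frac{(1+\epsilon)(1+\alpha\rho)}{\alpha-\alpha\rho}\le\tau.$$
Thus $r\le\tau c|z^\circ|$ and $b\le\tau(s+\kappa)c|Z|$. Lemmas 2 and 3 and the monotonicity of $U_f$ give $U_f(r,b)\le V_f^{\rm n}(\pi;\alpha\gamma,\kappa')$ for $f=h,g$. So $\pi$ is feasible at this grid point, with objective at most its exact cost for the enlarged radii.

For $\kappa'=\alpha\kappa$, condition (11) becomes $2(1+\epsilon)(\alpha+1+2\theta)\le(\alpha-1)^2$. With $\epsilon=1/4$ and $\alpha=5+\sqrt{5\theta}$, this reads $15+\frac52\sqrt{5\theta}+5\theta\le16+8\sqrt{5\theta}+5\theta$, which is true. $\square$

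**Theorem 3** (causal class): Let Assumptions 1–3 hold and fix $R>0$. Put $d=\lfloor\log_2\Gamma\rfloor$ and $H=1+\min\{T,d\}$. Let $\alpha>2H$ and $\kappa'>0$ satisfy (11) with $\tau=2H/(\alpha-2H)$. Let $\hat J$ be the least value of (9) over
$$r_t=\tau\alpha\gamma_3\,2^{i_t},\qquad b_t=\tau\alpha\gamma_2(s+\kappa)\,2^{j_t},$$
where $(i_t)$ and $(j_t)$ are nondecreasing sequences in $\{0,\dots,d\}$. Then
$$J^{\rm c}(\gamma,\kappa)\le\hat J\le J^{\rm c}_R(\alpha\gamma,\kappa').$$
In particular, the factor $\alpha=4H+1+2\sqrt{H\theta}$ is achieved with $\binom{T+1+d}{d}^2$ convex programs. The condition $\gamma_1\|Q\|<1$ is not required.

**Proof**: The first inequality again follows from Theorem 1. Let $\pi$ be feasible for $J_R^{\rm c}(\alpha\gamma,\kappa')$, and take $(\hat r,\hat b)$ from Lemma 4. By (8) and $R$-boundedness, every $\Lambda\in\mathcal L$ satisfies $\|\Lambda z^\circ\|\le\alpha\gamma_3\Gamma$ and $\|\Lambda Z\|\le\alpha\gamma_2\Gamma$. Attainability and (13) then give
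$$\alpha\gamma_3\le\hat r_t\le\alpha\gamma_3\Gamma,\qquad\alpha\gamma_2\le\hat b_t\le\alpha\gamma_2\Gamma.$$
Round these profiles down to $\tilde r_t=\alpha\gamma_32^{i_t}$ and $\tilde b_t=\alpha\gamma_22^{j_t}$. Each rounded profile takes at most $H$ values.

Suppose that $a_t\ge0$ and $a_0+\dots+a_t\le\hat r_t$ for all $t$. Since $\hat r_t<2\tilde r_t$, each interval on which $\tilde r$ is constant contributes at most $2$ to $\sum_ta_t/\tilde r_t$. This sum is therefore at most $2H$. The same holds for $\hat b$ and $\tilde b$. Applying this to (13) shows that
$$|z^\circ|_{\tilde r},\qquad|Z|_{\tilde b},\qquad\gamma_1\|Q\|_{\tilde r},\qquad\gamma_1\|Q\|_{\tilde b}$$
are all at most $2H/\alpha$.

Choose $r=\tau\tilde r$, $b=\tau(s+\kappa)\tilde b$ and $z=z^\circ$. Rescaling a profile does not change the weighted norm of $Q$. The left-hand sides of (9b) and (9c) are thus at most $(2H/\alpha)(1/\tau+1)=1$. Lemma 2 and monotonicity give $U_f(r,b)\le V_f^{\rm c}(\pi;\alpha\gamma,\kappa')$ for $f=h,g$, which proves the second inequality.

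For $\kappa'=\alpha\kappa$, condition (11) reduces to $\alpha(\alpha-4H-1)\ge4H\theta$. The stated $\alpha$ satisfies it. $\square$

**Remark 1:** The number of programs in Theorem 3 is at most $\min\{(T+2)^{2d},(d+1)^{2T+2}\}$. It is polynomial in the input size when either $T$ or $\Gamma$ is fixed. It is quasi-polynomial when $\Gamma$ grows polynomially with $T$.

**Remark 2:** When Assumption 1 holds for continuous noise, $\theta$ is often moderate. Suppose that the samples lie in $[-a,a]^n$ and that $\mathbb P$ has density at most $(\nu/(2a))^n$. A 1-norm ball of radius $\varrho$ has volume at most $(2\mathrm e\varrho/n)^n$. For $\varrho=na/(2\mathrm e\nu N^{1/n})$, the $N$ balls around the samples therefore carry probability at most $1/2$. Hence $\kappa\ge\varrho/2$. Since $s\le na$, we get $\theta\le4\mathrm e\nu N^{1/n}$. For bounded $\nu$, the factor in Theorem 2 thus stays bounded as long as $N$ is at most exponential in $n$.

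## V. Hardness of Improving the Guarantee

For large $\alpha$, Theorem 2 permits $\kappa'=\kappa+O((s+\kappa)/\alpha)$. We now show that the term $s/\alpha$ cannot be avoided.

**Theorem 4:** Fix rationals $\alpha\ge1$ and $0<\kappa\le\kappa'$ with $\alpha\kappa'\le10^{-8}s$, where $s=2$. Consider instances with this spread, $T=3$, $h=0$, and $g$ a maximum of affine functions. It is NP-hard to distinguish the following cases.

1. Some 3-bounded policy is feasible for the norm-bounded class with radii $(\alpha\gamma,\kappa')$.
2. Every affine policy violates the constraint under $\overline{\mathbb P}$ for some strictly causal time-invariant $\Delta$ with $\|\Delta\|\le\gamma_1$, with $\tilde\Theta=0$ and $\tilde{\mathbf y}_0=0$.

Consequently, unless P = NP, no polynomial-time algorithm computes a value satisfying (3) for either class. In particular, none achieves a factor $1\le\alpha\le10^{-4}\sqrt\theta$.

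**Proof**: Håstad [16] proved that, for each $\epsilon>0$, it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which at most a fraction $7/8+\epsilon$ of the clauses can be satisfied. Form the usual graph on literal occurrences, joining two occurrences if they share a clause or contradict each other. Its independence number is the largest number of simultaneously satisfiable clauses. Taking $\epsilon=1/40$, it is NP-hard to decide whether a graph on $m$ vertices has independence number at least $m/3$ or at most $3m/10$.

*Construction.* Set
$$w=49000\,\alpha,\qquad\gamma_1=\frac1{20\alpha},\qquad\gamma_2=\gamma_3=\frac{10^{-9}}{\alpha^2}.$$
There is one input per vertex, and there are two groups of $m$ outputs. The nominal plant is
$$y_t^{\rm A}=e_t^{\rm A},\qquad y_t^{\rm B}=e_t^{\rm B}+2w\,e_{t-1}^{\rm A},$$
with all signals zero before time $0$. Thus $\hat{\mathbf G}=0$, $\hat{\mathbf y}_0=0$ and $Q=\mathbf K$.

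For each vertex $a$ and signs $\sigma,\sigma'$, there is one sample with $e_0^{\rm A}=\sigma\mathbf 1_a$, $e_2^{\rm A}=\sigma'\mathbf 1_a$ and all other entries zero. Hence $\mathbf e^\circ=0$ and $s=2$. Writing $a'\sim a$ for adjacency, define the pieces
$$\psi_{a,\sigma,\sigma'}=\sigma y^{\rm B}_{1,a}+\sigma'y^{\rm B}_{3,a}-4w+\max\Big\{1-\sigma u_{1,a},\ \ 1-\sigma'u_{3,a},\ \ w\max_{a'\sim a}|u_{3,a'}|-1\Big\}.$$
Let $\psi$ be the maximum of $0$ and all pieces, and put $g=\psi-0.675$. On the nominal plant, the part of a piece outside the braces is $0$ at its own sample and at most $-4w$ at every other sample.

*A large independent set gives case 1.* Let $\mathcal I$ be independent with $|\mathcal I|\ge m/3$. For $a\in\mathcal I$, use
$$u_{1,a}=2y^{\rm A}_{0,a},\qquad u_{3,a}=2y^{\rm A}_{2,a},$$
and set all other inputs to zero. Then $\|Q\|=2$. For $M\in\mathcal M^{\rm n}(\alpha\gamma)$, we have $\|(I-\Delta Q)^{-1}\|\le10/9$.

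Split $\delta=\Lambda_Mz(\mathbf e)$ as $\delta'+\delta''$, where $\delta'=(I-\Delta Q)^{-1}\Delta\hat{\mathbf u}(\mathbf e)$ is linear in $\mathbf e$. Then
$$\|\delta'\|\le\frac{\|\hat{\mathbf u}(\mathbf e)\|}{18}\le\frac{\|\mathbf e\|}9,\qquad\|\delta''\|\le\frac{10}9\alpha\gamma_2(\|\mathbf e\|+1).$$
Since $\mathbf u=\hat{\mathbf u}(\mathbf e)+Q\delta$, the policy is 3-bounded.

First omit $\delta''$ and evaluate $\psi$ at the samples.

- If $a\notin\mathcal I$, then $\delta'=0$ and $\mathbf u=0$, so $\psi=1$.
- If $a\in\mathcal I$, then $\|\delta'\|\le2/9$. Both $\sigma u_{1,a}$ and $\sigma'u_{3,a}$ are at least $14/9$, and the inputs of the neighbors of $a$ vanish. The sample's own piece is therefore at most $2/9-5/9<0$. All inputs have magnitude at most $22/9$, so every other piece is at most $-4w+2/9+22w/9<0$. Thus $\psi=0$.

The sample average is at most $2/3$.

As a function of $(\mathbf e,\delta)$, the value $\psi(\hat{\boldsymbol\eta}(\mathbf e)+\hat\Phi\delta)$ is $4w$-Lipschitz in $\mathbf e$ and $(2w+1)$-Lipschitz in $\delta$. With $\delta=\delta'$, it is therefore $5w$-Lipschitz in $\mathbf e$. Every law in the ball of radius $\kappa'$ has $\mathbb E\|\mathbf e\|\le3$, so restoring $\delta''$ adds at most $10w\alpha\gamma_2$. Altogether,
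$$\mathbb E\,\psi\le\tfrac23+5w\kappa'+10w\alpha\gamma_2\le\tfrac23+0.0049+0.00049<0.675.$$

*A small independence number gives case 2.* Fix any policy. Let $x_a$ be the coefficient of $y^{\rm A}_{0,a}$ in $u_{1,a}$, and let $x_a'$ be the coefficient of $y^{\rm A}_{2,a}$ in $u_{3,a}$. Put
$$\mathcal A=\{a:\min(x_a,x_a')\ge1/35\}.$$
Let $\mathcal A_0$ consist of the vertices of $\mathcal A$ with no neighbor in $\mathcal A$. This set is independent, so $|\mathcal A_0|\le3m/10$.

For each $a\in\mathcal A\setminus\mathcal A_0$, choose a neighbor $\bar a\in\mathcal A$ and an independent uniform sign $\chi_a$. Perturb the first output group to
$$y_t^{\rm A}=e_t^{\rm A}+\gamma_1Pu_{t-1},\qquad P=\sum_{a\in\mathcal A\setminus\mathcal A_0}\chi_a\mathbf 1_{\bar a}\mathbf 1_a^{\rm T}.$$
This error is strictly causal and time-invariant, and its norm is at most $\gamma_1$. It leaves $y^{\rm B}$ unchanged.

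Fix $a$, and average over $\sigma$, $\sigma'$ and $\chi$. The input $u_0$ is constant, and $u_1$ depends only on $\sigma$. The input $u_3$ is an affine function of
$$y_0^{\rm A}=\sigma\mathbf 1_a,\qquad y_1^{\rm A}=\gamma_1Pu_0,\qquad y_1^{\rm B}=2w\sigma\mathbf 1_a,\qquad y_2^{\rm A}=\sigma'\mathbf 1_a+\gamma_1Pu_1.$$
It follows that $\mathbb E[\sigma u_{1,a}]=x_a$ and $\mathbb E[\sigma'u_{3,a}]=x_a'$. For $a\in\mathcal A\setminus\mathcal A_0$, we also have $\mathbb E[\sigma\chi_au_{3,\bar a}]=\gamma_1x_ax'_{\bar a}$.

Bound $\psi$ below by the sample's own piece. For $a\notin\mathcal A$, its mean is at least $34/35$. For $a\in\mathcal A\setminus\mathcal A_0$, its mean is at least $w\gamma_1/35^2-1=1$. Since $\psi\ge0$, the mean over all samples and signs is at least
$$\frac7{10}\cdot\frac{34}{35}=0.68>0.675.$$
Some choice of $\chi$ therefore violates the constraint.

Finally, take $R=3$. For either class, (3) forces $\hat J=0$ in case 1 and $\hat J=+\infty$ in case 2. $\square$

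**Remark 3:** For piecewise affine functions, Theorems 2 and 4 show that the best polynomial-time factor for the norm-bounded class is $\Theta(1+\sqrt\theta)$, unless P = NP. By Theorem 3, the same holds for the causal class at every fixed horizon $T\ge3$. The constant $10^{-4}$ has not been optimized.

## VI. Analytical Examples

*Example 1 (program (5) has no finite factor).* Take any plant and the input constraint $g=\|\mathbf u\|_\infty-1$. The zero policy is feasible for (2) at all radii, so the grid of Theorem 2 returns a feasible design.

In (5), we have $l_g\ge1$ and $g\ge-1$. Also $\bar\varepsilon\ge\gamma_3+\kappa$, because $\|\hat\Phi\|\ge1$ and $\|\hat\Theta\|\ge1$. Thus (5) is infeasible for every $(\bar\rho,\bar\sigma)$ once $\gamma_3+\kappa>1$, even if $s=0$. In the setting of Remark 2, with $a$, $\nu$ and $N$ fixed, this happens for all sufficiently long horizons.

*Example 2 (cost and small gain).* Let $T=m=q=1$, $h=|y_1|$ and $g\equiv-1$, with one sample at the origin. For $a\ge4$, take
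$$\hat{\mathbf G}=I,\qquad\hat{\mathbf y}_0=0,\qquad\hat\Theta=\begin{bmatrix}1&0\\a&1\end{bmatrix},\qquad\gamma_2=\frac1a,\qquad\gamma_3=\frac\kappa a.$$
The value of (5) is at least $\kappa\|\hat\Theta\|=(a+1)\kappa$. The policy $u_0=0$, $u_1=-ay_0$ has
$$U_h=\max\{ar_0,r_1\}+\max\{ab_0,b_1\}+\kappa.$$
Both rows of the following table give $|z^\circ|_r=1/4$, $\kappa|Z|_b=1/2$ and $\gamma_1\|Q\|_r=1/a$, so (9b) and (9c) hold.

| Class | $\gamma_1$ | Profiles $r=b$ | Certified cost |
|---|---|---|---|
| norm-bounded | $a^{-2}$ | $(4\kappa/a,\ 4\kappa/a)$ | $9\kappa$ |
| causal | $a^{-1/2}$ | $(4\kappa/a,\ 4\kappa\sqrt a)$ | $(8\sqrt a+1)\kappa$ |

In both cases the improvement over (5) is unbounded as $a$ grows.

In the second case, the small-gain condition itself is costly. It forces $\|Q\|<\sqrt a$. By (7) with $\Lambda=0$, every such policy has true worst-case cost at least $(a-\sqrt a)\kappa$.

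## VII. Conclusion

We gave a family of convex programs for DR-SLS that is never worse than the reformulation of [1] and whose conservatism is explicitly bounded. For norm-bounded mismatch, it competes with all $R$-bounded affine policies after the radii are enlarged by $5+\sqrt{5s/\kappa}$. Unless P = NP, no polynomial-time method improves the order of this factor. For causal time-varying mismatch, weighted programs remove the small-gain condition at a logarithmic loss.

Two questions remain open. One is whether the causal guarantee can be obtained in polynomial time when both $T$ and $\Gamma$ grow. The other concerns mismatch known to be time-invariant. The safety and hardness results cover that case, but the upper bounds in Theorems 2 and 3 compare with the larger classes.

## References

[1] Y. Li, J. Shi, C. N. Jones, N. Yorke-Smith, and T. Keviczky, "Distributionally robust system level synthesis with output feedback affine control policy," arXiv:2508.05466, 2025.

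[2] P. Mohajerin Esfahani and D. Kuhn, "Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations," *Math. Program.*, vol. 171, pp. 115–166, 2018.

[3] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, "System level synthesis," *Annu. Rev. Control*, vol. 47, 2019.

[4] J.-S. Brouillon, A. Martin, J. Lygeros, F. Dörfler, and G. Ferrari-Trecate, "Distributionally robust infinite-horizon control: From a pool of samples to the design of dependable controllers," arXiv:2312.07324, 2023.

[5] R. Cescon, A. Martin, and G. Ferrari-Trecate, "Sinkhorn ambiguity sets for distributionally robust control: Convexity, weak compactness, and tractability," arXiv:2605.03845, 2026.

[6] A. Martin and G. Belgioioso, "The price of distributional robustness in linear quadratic control," arXiv:2609.17113, 2026.

[7] F. Micheli, T. Summers, and J. Lygeros, "Data-driven distributionally robust MPC for systems with uncertain dynamics," in *Proc. IEEE Conf. Decision and Control*, 2022.

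[8] M. Urkmez and S. Heshmati-Alamdari, "Distributionally robust data-driven predictive control for stochastic LTI systems," arXiv:2605.07589, 2026.

[9] F. Micheli, A. Tsiamis, and J. Lygeros, "Data-driven distributionally robust system level synthesis," arXiv:2405.18142, 2024.

[10] L. Furieri, B. Guo, A. Martin, and G. Ferrari-Trecate, "Near-optimal design of safe output feedback controllers from noisy data," arXiv:2105.10280, 2021.

[11] N. Matni and A. A. Sarma, "Robust performance guarantees for system level synthesis," in *Proc. American Control Conf.*, 2020.

[12] M. Khammash and J. B. Pearson, "Performance robustness of discrete-time systems with structured uncertainty," *IEEE Trans. Autom. Control*, vol. 36, no. 4, 1991.

[13] A. Ben-Tal and A. Nemirovski, "On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty," *SIAM J. Optim.*, vol. 12, no. 3, 2002.

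[14] S. Chen, V. M. Preciado, M. Morari, and N. Matni, "Robust model predictive control with polytopic model uncertainty through system level synthesis," *Automatica*, vol. 162, 2024.

[15] F. Hansen, G. Franklin, and R. Kosut, "Closed-loop identification via the fractional representation: Experiment design," in *Proc. American Control Conf.*, 1989.

[16] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, no. 4, pp. 798–859, 2001.
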